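# The exact minimax per-subject error in grade of membership analysis for multi-layer ordinal categorical data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $N$ subjects answer the same $J$ ordinal items on $L$ occasions, and that the answers follow the multi-layer grade of membership (GoM) model with response intensity $\rho$. We determine, including the leading constant, the smallest bound that an estimator can guarantee for the maximum per-subject $\ell_1$ error. It is
$$(\kappa+o(1))\sqrt{\frac{2\log N}{\rho JL}+\frac{2\log N}{\rho^2NJL}},$$
where $\kappa$ is an explicit functional of the limiting distributions of the memberships and the item parameters. One pure subject per class suffices, and the result covers all growth rates of $J$, $L$ and $\rho$ for which the square root tends to zero. In particular, $\rho N$ may stay bounded, so that individual item parameters cannot be estimated consistently. The constant is then governed by their posterior means. A single polynomial-time method attains the bound without knowing either distribution. The matching lower bound also shows that the rate previously stated for this model cannot hold in general.

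## 1. Introduction

A questionnaire with ordered choices that is administered repeatedly produces one response matrix, or layer, per occasion. The GoM model (Woodbury et al., 1978) describes each subject by a probability vector over $K$ latent classes, and Chen and Gu (2024) fitted it to one layer by a spectral method. Qing (2024) introduced the multi-layer GoM model, in which all layers share these vectors. That paper estimates them by GoM-DSoG, a debiased Gram matrix method in the spirit of Lei and Lin (2023). Its main theorem states that the maximum per-subject $\ell_1$ error is
$$O\Big(\sqrt{\frac{\log(N+J+L)}{\rho^2NJL}}\Big)+O\Big(\frac1N\Big).\tag{1.1}$$

Other results apply once the layers are placed side by side. Theorem 1 of Cai et al. (2021) gives a relative row-wise eigenvector error of order
$$\sqrt{\frac{\log(N+JL)}{\rho JL}}+\frac{\log(N+JL)}{\rho\sqrt{NJL}}+\frac1N .$$
Chen, Huang and Gu (2024) give uniform bounds for GoM parameters under a signal condition that here requires $\rho N\gtrsim1$. Ndaoud et al. (2022) study exact recovery of hard labels in very wide sparse matrices. For related multi-layer models, Park and Arroyo (2026) and Snider et al. (2026) obtain rates that are optimal up to logarithmic factors, and Agterberg (2026) obtains optimal subspace rates.

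However, these results give at most the order of the error. They do not say how much is lost by not knowing the $JLK$ item parameters, or by not knowing which subjects are pure. The first question is delicate when $\rho N$ is bounded. Each item then receives only a few nonzero responses per layer, so its parameters are incidental in the sense of Neyman and Scott (1948).

This paper finds the exact asymptotic minimax error, which accounts for both losses. Theorem 1 gives an estimator that attains it, and Theorem 2 shows that no smaller constant is possible. When $\rho N=O(1)$, our bound has the order of (1.1) with the term $1/N$ removed and $\log(N+J+L)$ reduced to $\log N$. When $\rho N\to\infty$, (1.1) is false in general, and our theorems replace it. We know of no earlier published exact constant for this loss in a GoM model.

Several ingredients come from earlier work. Treating incidental parameters as draws from an unknown distribution goes back to Robbins (1956) and Kiefer and Wolfowitz (1956); see also Bickel and Klaassen (1986). Jin et al. (2024) denoise points before vertex hunting, and our denoiser is the kernel form of Tweedie's formula used by Brown and Greenshtein (2009). The link between sup-norm constants and optimal recovery is due to Korostelev (1993) and Donoho (1994). Our lower bound uses the truncated second moment method of sparse detection (Ingster, 1997).

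*Notation:* We write $[p]=\{1,\dots,p\}$, a prime for transposition, $e_k$ for the basis vectors, and $x(k)$ for the $k$-th coordinate of $x$. The Euclidean and spectral norms are $\|\cdot\|$. The probability simplex in $\mathbb R^K$ is $\Delta$, and $H=\{h\in\mathbb R^K:\mathbf 1'h=0\}$. Put $\mathrm{nor}(x)=x_+/\|x_+\|_1$, where $x_+$ is the positive part. For compact $\mathcal A\subset H$, let
$$\mathrm{rad}(\mathcal A)=\min_{y\in H}\max_{z\in\mathcal A}\|z-y\|_1,$$
and call a minimizer a center of $\mathcal A$. Positive constants $c,C$ may change between lines. "With high probability" (w.h.p.) means with probability tending to one.

Section 2 describes the model and defines $\kappa$. Section 3 presents the method and its guarantees. Section 4 concludes, and Section 5 contains the proofs.

## 2. Multi-layer grade of membership model

### 2.1 The model

**Definition 1** (Qing, 2024). The membership matrix $\Pi$ has rows $\pi_1',\dots,\pi_N'$ with $\pi_i\in\Delta$. Every class has a pure subject, meaning that each $e_k$ occurs among the $\pi_i$. The item parameter matrices are $\Theta_l=\rho B_l$, where $B_l\in[0,1]^{J\times K}$ and $0<\rho\le M$. The responses are independent, with
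$$R_l(i,j)\sim\mathrm{Binomial}\big(M,(\Pi\Theta_l')(i,j)/M\big),\qquad i\in[N],\ j\in[J],\ l\in[L].$$

We call a pair $t=(j,l)$ a column, so there are $d=JL$ columns. Write $b_t=B_l(j,:)'$, $R_{it}=R_l(i,j)$ and $R_t=(R_{it})_{i\in[N]}$. Then $\mathbb ER_{it}=\rho\pi_i'b_t$. An estimator $\hat\Pi$ has rows in $\Delta$ and may be randomized. Its error is
$$\mathrm{Err}(\hat\Pi)=\min_{\mathcal P}\max_{i\in[N]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,$$
where $\mathcal P$ ranges over the permutation matrices.

### 2.2 Response intensity and information

Fix $K\ge2$ and $M\geq1$. Let $N\to\infty$, with all other parameters depending on $N$, and set
$$n=\frac{\rho^2NJL}{1+\rho N},\qquad \delta=\sqrt{\frac{2\log N}{n}}=\sqrt{\frac{2\log N}{\rho JL}+\frac{2\log N}{\rho^2NJL}} .$$

Suppose that $\rho N\to\lambda\in[0,\infty]$ and $\rho\to\rho_0\in[0,M]$. A parameter sequence has *type* $(F,G)$ if the empirical distributions of the $\pi_i$ and the $b_t$ converge weakly to $F$ and $G$. By compactness, all these limits exist along a subsequence of any sequence. Put
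$$\bar x=\int x\,dF,\qquad\Omega=\int xx'\,dF,\qquad m=\int b\,dG,\qquad\Gamma=\int bb'\,dG .$$

We now define the information $I_\pi(h)$ at $\pi\in\Delta$ in the direction $h\in H$. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. If $\lambda=\infty$, let
$$I_\pi(h)=\int\frac{(h'b)^2}{\psi(\pi'b)}\,dG(b),\qquad\psi(p)=p(1-\rho_0p/M).\tag{2.1}$$
If $\lambda<\infty$, then for a multiset $\xi=\{x_1,\dots,x_s\}\subset[0,1]^K$ put
$$\beta(\xi)=\int b\,e^{-\lambda\bar x'b}\prod_{x\in\xi}x'b\ dG(b).$$
With $F^s$ the $s$-fold product of $F$, let
$$I_\pi(h)=(1+\lambda)\sum_{s\ge0}\frac{\lambda^{s-1}}{s!}\int\frac{(h'\beta(\xi))^2}{\pi'\beta(\xi)}\,dF^{s}(\xi).\tag{2.2}$$
For $\lambda=0$ this is read as $\int (h'\Gamma x)^2/(\pi'\Gamma x)\,dF(x)$ if $h'm=0$, and as $\infty$ otherwise.

For $0<\lambda<\infty$, formula (2.2) has a simple meaning. Draw $b\sim G$, and then draw a Poisson process $\xi$ with intensity $\lambda\,x'b\,F(dx)$. It represents the memberships of the subjects who respond to one column. With $b^*=\mathbb E[b\mid\xi]$,
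$$I_\pi(h)=\frac{1+\lambda}{\lambda}\,\mathbb E\frac{(h'b^*)^2}{\pi'b^*}.\tag{2.3}$$

**Definition 2.** Let $E(\pi)=\{h\in H:I_\pi(h)\le1\}$ and
$$D_k=\{u\in H:\text{ for some }w\in E(e_k),\ \ 0\le u(r)\le w(r)\text{ for all }r\ne k\}.$$
Using Minkowski sums, define
$$\mathcal A(\pi)=E(\pi)+\sum_{k=1}^K\pi(k)D_k,\qquad\kappa=\sup_{\pi\in\Delta}\mathrm{rad}\,\mathcal A(\pi).$$

In units of $\delta$, the ellipsoid $E(\pi)$ is the uncertainty due to a subject's own responses. The set $D_k$ is the uncertainty about the $k$-th vertex of the simplex.

**Lemma 1.** *Suppose that $\lambda_{\min}(\Gamma)\ge c_1>0$ and $\lambda_{\min}(\Omega)\ge c_2>0$. Then $I_\pi(h)$ is lower semicontinuous in $(\pi,h)$, and*
$$I_\pi(h)\ge c_1^2c_2\|h\|^2,\qquad\kappa\le\frac{2\sqrt K}{c_1\sqrt{c_2}} .$$
*Moreover, $\kappa>0$ unless $\lambda=0$, $K=2$ and $m(1)\ne m(2)$.*

**Example 1.** Let $K=2$ and $\sigma(\pi)=I_\pi(e_1-e_2)^{-1/2}$. All the sets above are segments, and
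$$\kappa=\sup_\pi\{2\sigma(\pi)+\pi(1)\sigma(e_1)+\pi(2)\sigma(e_2)\}.$$
Suppose that $\rho\to0$ and that $F$ and $G$ are uniform on $\{e_1,e_2\}$. Then
$$\sigma(\pi)^2=\frac{2\lambda\,\pi(1)\pi(2)}{(1+\lambda)(1-e^{-\lambda/2})},$$
extended by continuity to $\lambda=0$ and $\lambda=\infty$. In all three regimes,
$$\kappa\delta\sim2\sqrt{\frac{\log N}{\rho JL\,(1-e^{-\rho N/2})}} .$$

## 3. Parcel method and its theoretical guarantees

### 3.1 Parcel method

Formula (2.3) suggests weighting each column by a posterior mean, which depends on the unknown $G$. We avoid estimating $G$. Instead we group the columns into parcels according to how *other* subjects answered them. A subject's parcel totals then have conditional means that are exactly linear in $\pi_i$, so errors in forming the parcels cause no bias.

The tuning parameters are
$$\omega=\min\Big\{\log N,\frac n{\log N}\Big\},\qquad q=3\vee\big\lceil\sqrt{\log(\omega\vee1)}\,\big\rceil,\qquad P=(q+2)^{K(q+1)},\qquad\epsilon=\frac1{qP}.$$
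To *round* a vector is to round each coordinate down to a multiple of $1/q$. If a required inverse does not exist, the algorithm returns an arbitrary membership matrix.

**Algorithm 1. Grade of Membership analysis via Empirical Bayes Parcels (GoM-EBP)**

*Input:* the responses, $K$, $M$ and $\rho$. *Output:* $\hat\Pi$.

**Step 1 (pilot).** Assign the columns independently to $\mathcal T_1,\mathcal T_2,\mathcal T_0$ with probabilities $1/q,\,1/q,\,1-2/q$. For $a=1,2$, let $S_a=\sum_{t\in\mathcal T_a}X_t$, where
$$X_t=\frac q{\rho^2Nd}\big(R_tR_t'-\mathrm{diag}(R_tR_t')\big)\,\mathbb 1\{\mathbf 1'R_t\le\omega^{1/4}(1+\rho N)\}.$$
Let $\hat U$ contain the $K$ leading eigenvectors of $S_1$. Clip the entries of $\sqrt N\hat U$ to $[-q,q]$ to obtain $\check U$, and set $Y=S_2\check U$. The successive projection algorithm (SPA), applied to the rows of $Y$, returns *anchors* $\hat{\mathcal I}=(p_1,\dots,p_K)$. Let $\tilde\pi_i$ be $\mathrm{nor}$ applied to row $i$ of $Y\,Y(\hat{\mathcal I},:)^{-1}$.

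**Step 2 (parcels).** Divide $[N]$ into $q$ nearly equal blocks and remove the anchors. This gives folds $A_1,\dots,A_q$. For each $f$, let $O_f$ be the union of the other folds. For $t\in\mathcal T_0$, let $\hat b_t$ be
$$\Big(\rho\sum_{j\in O_f}\tilde\pi_j\tilde\pi_j'\Big)^{-1}\sum_{j\in O_f}\tilde\pi_jR_{jt},$$
clipped to $[0,1]^K$. Let $\tilde\xi_t$ be the multiset with $R_{jt}$ copies of the rounded $\tilde\pi_j$ for each $j\in O_f$. If it has more than $q$ elements, replace it by an overflow symbol. The *parcels* $\alpha$ of fold $f$ are the classes of columns that share both $\tilde\xi_t$ and the rounded $\hat b_t$. There are at most $P$ of them.

**Step 3 (weighted least squares).** For each fold $f$ and each of its parcels, put $n_\alpha=n+\rho|\alpha|$ and
$$\hat a_\alpha(k)=\frac1{n_\alpha}\sum_{t\in\alpha}R_{p_kt},\qquad
\hat\nu_\alpha(\pi)=\epsilon+\frac n{n_\alpha^2}\Big[n_\alpha\hat a_\alpha'\pi-\frac{\rho^2}M\sum_{t\in\alpha}(\pi'\hat b_t)^2\Big]_+ .$$
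For $i\in A_f$, let $Z_{i\alpha}$ be $n_\alpha^{-1}\sum_{t\in\alpha}R_{it}$ plus an independent centered normal variable of variance $\epsilon/n$. Set
$$\hat x_i=\mathop{\mathrm{argmin}}_{\mathbf 1'x=1}\sum_\alpha\frac{(Z_{i\alpha}-\hat a_\alpha'x)^2}{\hat\nu_\alpha(\tilde\pi_i)},\qquad\hat x_{p_k}=e_k .$$
Define a symmetric operator on $H$ by $h'\hat{\mathcal J}_f(\pi)h=\sum_\alpha(h'\hat a_\alpha)^2/\hat\nu_\alpha(\pi)$.

**Step 4 (vertices).** For each $k$, let $i_k$ maximize $\hat x_i(k)$, and let $\mathcal W_k=\{i:\|\hat x_i-\hat x_{i_k}\|\le q\delta\}$. For $i\in\mathcal W_k\cap A_f$, put
$$z_i=\hat x_i+(1+q)\frac{\sum_{j\in A_f}\hat w_{ij}(\hat x_j-\hat x_i)}{\sum_{j\in A_f}\hat w_{ij}},\qquad
\hat w_{ij}=N^{-q(\hat x_j-\hat x_i)'\hat{\mathcal J}_f(e_k)(\hat x_j-\hat x_i)/\delta^2}.$$
For anchors, put $z_i=\hat x_i$. Define $\hat v_k$ by $\hat v_k(r)=\min_{i\in\mathcal W_k}z_i(r)$ for $r\ne k$ and $\mathbf 1'\hat v_k=1$. Let $\hat V=(\hat v_1,\dots,\hat v_K)$.

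**Step 5 (centering).** Let $\hat E(\pi)=\bigcup_f\{h\in H:h'\hat{\mathcal J}_f(\pi)h\le1\}$ and
$$\hat D_k=\{u\in H:\text{ for some }w\in\hat E(e_k),\ -q^{-1/2}\le u(r)\le w(r)+q^{-1/2}\text{ for all }r\ne k\}.$$
Let $o_i$ be a center of $\hat{\mathcal A}_i=\hat E(\tilde\pi_i)+\sum_k\tilde\pi_i(k)\hat D_k$. Return $\hat\pi_i=\mathrm{nor}(\hat V^{-1}\hat x_i+\delta o_i)$.

A center is found by a linear program from the support function at the $2^K$ sign vectors. The support functions require only convex programs in fixed dimension, and accuracy $1/q$ suffices. The algorithm therefore runs in polynomial time.

### 3.2 Minimax results

**Assumption 1.** $n\gg\log N$. Equivalently, $\rho^2NJL\gg\log N$ and $\rho JL\gg\log N$.

**Assumption 2.** $\lambda_{\min}(\sum_lB_l'B_l)\ge c_1JL$ for some $c_1>0$ and all large $N$.

**Condition 1.** $K$ is fixed, and $\lambda_{\min}(\Pi'\Pi)\ge c_2N$ for some $c_2>0$ and all large $N$.

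The last two are the structural conditions of Qing (2024). When $\rho N=O(1)$, Assumption 1 follows from the sparsity assumption of that paper. Proposition 1 below shows that it cannot be weakened.

**Theorem 1.** *Consider a sequence of multi-layer GoM models of type $(F,G)$ that satisfies Assumptions 1 and 2 and Condition 1. For every $\eta>0$, the output of GoM-EBP satisfies*
$$\mathbb P\big(\mathrm{Err}(\hat\Pi)\le(\kappa+\eta)\,\delta\big)\to1 .$$

**Theorem 2.** *Let $(N,J,L,\rho)$ satisfy Assumption 1, and fix $(F,G)$ with $\Omega$ and $\Gamma$ positive definite. Let $\kappa'<\kappa$, and consider any sequence of estimators, possibly depending on $F$, $G$ and $\rho$. There is a sequence of models of type $(F,G)$, satisfying Assumption 2 and Condition 1, for which*
$$\liminf_{N\to\infty}\mathbb P\big(\mathrm{Err}(\hat\Pi)>\kappa'\delta\big)\ge1/K .$$

Thus $\kappa$ is the exact minimax constant for every type, and GoM-EBP attains it for all types simultaneously. Passing to subsequences and using Lemma 1 gives a bound that needs no limits. Under the assumptions alone, w.h.p.,
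$$\mathrm{Err}(\hat\Pi)\le\Big(\frac{2\sqrt K}{c_1\sqrt{c_2}}+\eta\Big)\sqrt{\frac{2\log N}{\rho JL}+\frac{2\log N}{\rho^2NJL}} .$$

**Remark 1.** Take $\rho=1$, $J=N$ and $L$ fixed. Then (1.1) is $O(\sqrt{\log N}/N)$. Theorem 2 forces an error of order $\sqrt{\log N/N}$, so no estimator satisfies (1.1) in general. The gap in the proof of Qing (2024) lies in the bound on the absolute row sums of the Gram matrix error. Bernstein's inequality is applied to one fixed sign vector, whereas an absolute row sum is a maximum over all sign vectors.

**Proposition 1.** *Suppose that $N,JL\to\infty$ and $n=O(\log N)$. There is $\theta>0$ such that, for every sequence of estimators, some sequence of models satisfying Assumption 2 and Condition 1 has $\liminf\mathbb P(\mathrm{Err}(\hat\Pi)\ge\theta)\ge1/2$.*

## 4. Conclusion

We have determined the asymptotic minimax per-subject error in the multi-layer GoM model and given a method that attains it. Unknown item parameters enter through the information (2.1)–(2.2). The unknown identity of the pure subjects enters through the sets $D_k$.

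The results are asymptotic and keep $K$ fixed. The tuning parameter $q$ grows very slowly, and we make no claim about finite-sample performance. The upper bound concerns GoM-EBP, and we have not determined the exact constant of GoM-DSoG.

## 5. Supplementary Materials

### 5.1 Proof of Lemma 1

The map $(a,p)\mapsto a^2/p$ is convex and lower semicontinuous on $\mathbb R\times[0,\infty)$. Fatou's lemma gives the first claim. It also follows that $E(\pi)$ and $D_k$ are convex and contain $0$.

Note that $c_1,c_2\le1$. If $\lambda=\infty$, then $I_\pi(h)\ge h'\Gamma h\ge c_1^2c_2\|h\|^2$. Otherwise put
$$A=\int(h'\Gamma x)^2dF\ge c_1^2c_2\|h\|^2.$$
For $\lambda=0$, the bound $I_\pi(h)\ge A$ is immediate. For $0<\lambda<\infty$, the statistic $W=\sum_{x\in\xi}h'\Gamma x$ satisfies $\mathbb E[W\,h'b^*]=\lambda A$ and $\mathbb EW^2\le\lambda(1+\lambda)A$. Since $\pi'b^*\le1$, Cauchy–Schwarz and (2.3) give $I_\pi(h)\ge A$.

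If $u\in D_k$ corresponds to $w\in E(e_k)$, then $\|u\|_1=2\sum_{r\ne k}u(r)\le\|w\|_1$. The upper bound on $\kappa$ follows. Finally, at an interior $\pi$, the information $I_\pi(h)$ is finite for every $h\in H$, provided that $h'm=0$ when $\lambda=0$. Outside the excluded case there is such an $h\neq0$, so $\kappa>0$. ∎

### 5.2 Proof of Theorem 1

Besides standard facts such as the Davis–Kahan theorem, we use three published results.

* **Bernstein's inequality** (Tropp, 2012, Theorem 1.4). Let $Y_t$ be independent centered symmetric $p\times p$ matrices with $\|Y_t\|\le B$ and $\|\sum\mathbb EY_t^2\|\le v$. Then $\mathbb P(\|\sum Y_t\|\ge x)\le2p\exp\{-x^2/(2v+2Bx/3)\}$.
* **Stability of SPA** (Gillis and Vavasis, 2014, Theorem 3). Let $\Pi$ be as in Definition 1, and let the $K\times K$ matrix $A$ have singular values in $[c,C]$. Suppose that each row of $Y-\Pi A$ has norm at most a sufficiently small $\varepsilon$. Then the rows selected by SPA are, up to order, within $C'\varepsilon$ of the rows of $A$. The constants depend only on $c,C,K$.
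* **Gaussian coupling** (Zaitsev, 1987, Theorem 1.1, with Strassen's theorem). Let $S$ be a sum of independent centered real variables bounded by $M$, and let $x>0$. Then $S$ can be coupled with a centered normal $Z$ of the same variance so that $\mathbb P(|S-Z|>x)\le Ce^{-cx/M}$, with absolute constants.

A family of random quantities is *negligible*, written $\mathrm{ngl}$, if for some $c>0$ the largest of their norms is at most $\omega^{-c}$ w.h.p. The maximum is always over all folds, parcels, subjects and $\pi\in\Delta$ involved. A factor bounded by $\omega^{o(1)}$ is *tame*. A tame multiple of a negligible quantity is negligible.

Assumption 1 gives $\omega\to\infty$. The numbers $q$, $P$ and $1/\epsilon$ are tame. The numbers $\delta$, $1/\log N$ and $1/d$ are negligible, the last because $n\le\rho d\le Md$.

We also need a Poisson approximation. Let $\lambda<\infty$, and consider a column with parameter $b$. Let $\xi$ contain $R_{jt}$ copies of $\pi_j$ for each $j\in[N]$. For fixed $s$ and continuous symmetric $\varphi$, uniformly in $b$,
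$$\mathbb E\big[\varphi(\xi)\mathbb 1\{|\xi|=s\}\big]=\frac{(\rho N)^s}{s!}\Big\{\int\varphi(\xi)\,e^{-\lambda\bar x'b}\prod_{x\in\xi}x'b\ dF^s(\xi)+o(1)\Big\}.\tag{5.1}$$
To see this, write the column as $NM$ Bernoulli trials and sum over ordered $s$-tuples of successful trials. All remaining trials fail with probability $e^{-\lambda\bar x'b}+o(1)$, and tuples with a repeated trial form a fraction $O(1/N)$. Weak convergence then gives (5.1). It is uniform in $b$ by equicontinuity.

**Lemma 2.** *After a permutation of the classes, $\tilde\pi_i-\pi_i$ and $\pi_{p_k}-e_k$ are negligible.*

*Proof.* Let $\Gamma_N=d^{-1}\sum_tb_tb_t'$ and $\mathcal S=\Pi\Gamma_N\Pi'/N$. The entries of $\mathcal S$ lie in $[0,1/N]$, and its $K$ nonzero eigenvalues lie in $[c_1c_2,1]$. By Chebyshev's inequality, for $a=1,2$, w.h.p. $|\mathcal T_a|\le2d/q$ and $(q/d)\sum_{\mathcal T_a}b_tb_t'=\Gamma_N+\mathrm{ngl}$. Condition on such a split.

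For $i\ne j$ and $\omega^{1/4}\ge2M$, truncation reduces $\mathbb ER_{it}R_{jt}$ by at most
$$\rho^2\,\mathbb P\Big(\sum_{r\ne i,j}R_{rt}>\omega^{1/4}(1+\rho N)-2M\Big)\le\rho^2\omega^{-1/4},$$
by Markov's inequality. Hence the absolute row sums of $\mathbb ES_a-\mathcal S$ are negligible.

Each $X_t$ is symmetric and entrywise nonnegative. Its row sums are at most $B=qM\omega^{1/4}/n$, and $B\log N$ is negligible. Entrywise, $X_t^2\mathbf 1\le BX_t\mathbf 1$ and $\sum_{\mathcal T_a}\mathbb EX_t\mathbf 1\le2\cdot\mathbf 1$. Thus $\|X_t\|\le B$ and $\|\sum_{\mathcal T_a}\mathbb EX_t^2\|\le2B$. Bernstein's inequality gives $S_1=\mathcal S+\mathrm{ngl}$ in spectral norm.

By Davis–Kahan, $\|\hat U-U\|_F=\mathrm{ngl}$ for some orthonormal basis $U$ of the column space of $\Pi$. The entries of $\sqrt NU$ are at most $c_2^{-1/2}\le q$ in absolute value. Clipping therefore preserves the bound, and $\|\check U-\sqrt NU\|_F=\sqrt N\,\mathrm{ngl}$.

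Now condition also on $S_1$. Each entry of $S_2\check U$ is a sum of independent terms bounded by $qB$, with total variance at most $2q^2B$. Bernstein's inequality and a union bound show that $(S_2-\mathbb ES_2)\check U$ has negligible rows. The same holds for $(\mathbb ES_2-\mathcal S)\check U$. It also holds for $\mathcal S(\check U-\sqrt NU)$, because the rows of $\mathcal S$ have norm at most $N^{-1/2}$.

So $Y$ differs from $\sqrt N\mathcal SU$ by negligible rows. Write $\sqrt N\mathcal SU=\Pi A$. The singular values of $A$ are bounded above and below, since those of $\mathcal SU$ and $\Pi/\sqrt N$ are. Stability of SPA gives both claims. ∎

The later steps are equivariant under relabeling, so we take this permutation to be the identity. Put
$$Q=(\pi_{p_1},\dots,\pi_{p_K}),\qquad V=(v_1,\dots,v_K)=Q^{-1}=I+\mathrm{ngl},\qquad x_i=V\pi_i .$$
Note that $\mathbf 1'x_i=1$.

Let $\mathcal F_f$ be generated by the split, the columns in $\mathcal T_1\cup\mathcal T_2$, and the responses of $O_f$. The parcels of fold $f$ are $\mathcal F_f$-measurable. Given $\mathcal F_f$, the responses of $A_f$ and of the anchors on $\mathcal T_0$ keep their original independent laws. Define
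$$a_\alpha=\frac\rho{n_\alpha}\sum_{t\in\alpha}b_t,\qquad
\nu_\alpha(\pi)=\epsilon+\frac n{n_\alpha^2}\sum_{t\in\alpha}\rho\pi'b_t\Big(1-\frac{\rho\pi'b_t}M\Big),\qquad
h'\mathcal J_f(\pi)h=\sum_\alpha\frac{(h'a_\alpha)^2}{\nu_\alpha(\pi)} .$$
Conditionally, the $Z_{i\alpha}$ are independent, with means $a_\alpha'\pi_i$ and variances $\nu_\alpha(\pi_i)/n$. We have $a_\alpha\in[0,1]^K$ and $\epsilon\le\nu_\alpha\le2$, and $\nu_\alpha$ has a bounded Lipschitz constant. Hence the norm and the Lipschitz constant of $\mathcal J_f$ are tame.

**Lemma 3.** *Uniformly in $f$,*
$$\frac1d\sum_{t\in\mathcal T_0}\|\hat b_t-b_t\|\le C\min\{1,(\rho N)^{-1/2}\}+\mathrm{ngl}.\tag{5.2}$$
*Moreover, $\hat a_\alpha=Q'a_\alpha+\delta\,\mathrm{ngl}$, $\ \hat\nu_\alpha=\nu_\alpha+\mathrm{ngl}$, and $\hat{\mathcal J}_f=\mathcal J_f+\mathrm{ngl}$.*

*Proof.* Condition on Step 1. Lemma 2 gives $\sum_{O_f}\tilde\pi_j\tilde\pi_j'\succeq(c_2N/2)I$. Before clipping, $\hat b_t$ therefore has mean $b_t+\mathrm{ngl}$ and covariance $O(1/(\rho N))$. This bounds the mean of the left side of (5.2). Its variance is $O(1/d)$, because the summands are independent and bounded. Chebyshev's inequality and a union bound over $f$ prove (5.2).

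Given $\mathcal F_f$, each coordinate of $\hat a_\alpha-Q'a_\alpha$ is centered with variance at most $1/n$. The total number of these coordinates is tame. So w.h.p. all of them are at most $\omega^{1/4}/\sqrt n\le\delta\omega^{-1/4}$ in absolute value. Finally,
$$|\hat\nu_\alpha(\pi)-\nu_\alpha(\pi)|\le\|\hat a_\alpha-a_\alpha\|+\frac{2\rho^2}n\sum_{t\in\mathcal T_0}\|\hat b_t-b_t\| .$$
Since $\rho^2d/n=\rho+1/N$, (5.2) bounds the right side by $CN^{-1/2}+\mathrm{ngl}$. The claim for $\hat{\mathcal J}_f$ follows. ∎

The next lemma shows that the parcels retain the information $I_\pi$. Let $\mathcal G=\{(\pi,h):\pi\in\Delta,\ h\in E(\pi)\}$, which is compact by Lemma 1.

**Lemma 4.** *There is $c>0$ such that, for every $\eta>0$, the following hold w.h.p. for all $f$ and $\pi$. First, $\mathcal J_f(\pi)\succeq cI$ on $H$. Second, every pair $(\pi,h)$ with $h\in\hat E(\pi)$ lies within $\eta$ of $\mathcal G$.*

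*Proof.* Fix $(\pi,h)$ and a finite $A<I_\pi(h)$. We claim that $(\pi,h)$ has a neighborhood on which, w.h.p., $\bar h'\mathcal J_f(\bar\pi)\bar h>A$ for all $f$ and all $(\bar\pi,\bar h)$. Since $\rho d\gg\log N$, we may assume that every subject's total response is at most $2\rho d$.

First let $\lambda=0$ and $h'm\ne0$. The columns of $\mathcal T_0$ with no response from $O_f$ form one parcel $\alpha$. It contains all but $4d/q+2\rho Nd=o(d)$ columns. Since $n=o(\rho d)$, we get $a_\alpha\to m$ and $\sup_\pi\nu_\alpha(\pi)\to0$. The claim follows in this case.

In the other cases we choose bounded numbers $\varphi_t$ that are constant on parcels, with at most $Cn/\rho$ of them nonzero. The last requirement is automatic if $\lambda>0$. In each parcel, apply $x^2/\nu\ge2yx-y^2\nu$ with $y=\varphi_tn_\alpha/n$, which is bounded. This gives
$$\bar h'\mathcal J_f(\bar\pi)\bar h\ge\frac\rho n\sum_{t\in\mathcal T_0}\Big\{2\varphi_t\,\bar h'b_t-\varphi_t^2\,\bar\pi'b_t\Big(1-\frac{\rho\bar\pi'b_t}M\Big)\Big\}-C\epsilon P .\tag{5.3}$$
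The right side has a bounded Lipschitz constant in $(\bar\pi,\bar h)$, and $\epsilon P\to0$. It therefore suffices to show that its value at $(\pi,h)$ converges in probability, uniformly in $f$, to a number above $A$.

*Case $\lambda=\infty$.* For $\tau>0$, let $\varphi(b)=h'b/(\psi(\pi'b)+\tau)$, and let $\varphi_t$ be its value at the rounded $\hat b_t$. By (5.2) and $\rho d/n\to1$, the limit is
$$\int\{2\varphi\, h'b-\varphi^2\psi(\pi'b)\}\,dG\ge\int\frac{(h'b)^2}{\psi(\pi'b)+\tau}\,dG .$$
This exceeds $A$ for small $\tau$.

*Case $\lambda<\infty$.* Let
$$\varphi(\xi)=\mathbb 1\{|\xi|\le s_0\}\frac{h'\beta(\xi)}{\pi'\beta(\xi)+\tau},\qquad\varphi_t=\varphi(\tilde\xi_t),$$
with value zero at the overflow symbol. If $\lambda=0$, then $h'm=0$ and so $\varphi(\emptyset)=0$. Thus at most $2\rho Nd\le Cn/\rho$ of the $\varphi_t$ are nonzero.

Let $\xi_t$ be the multiset of (5.1), built from all subjects and their true memberships. Subjects outside $O_f$ respond in at most $2\rho d(N/q+K+1)=o(n/\rho)$ columns. In all other columns, $\varphi(\tilde\xi_t)-\varphi(\xi_t)=o(1)$ uniformly, by Lemma 2 and uniform continuity. This difference is zero outside the $O(n/\rho)$ columns that have a response. So replacing $\tilde\xi_t$ by $\xi_t$ changes (5.3) by $o(1)$, uniformly in $f$.

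The resulting sum does not depend on $f$. Given the split, its terms are independent and its variance is $O(\rho/n)\to0$. By (5.1), its mean tends to
$$(1+\lambda)\sum_{s\le s_0}\frac{\lambda^{s-1}}{s!}\int\{2\varphi\,h'\beta-\varphi^2\pi'\beta\}\,dF^s\ \ge\ (1+\lambda)\sum_{s\le s_0}\frac{\lambda^{s-1}}{s!}\int\frac{(h'\beta)^2}{\pi'\beta+\tau}\,dF^s,$$
where only $s=1$ is present if $\lambda=0$. By monotone convergence, this exceeds $A$ for large $s_0$ and small $\tau$. The claim is proved.

Cover $\Delta\times\{h\in H:\|h\|=1\}$ by finitely many such neighborhoods. Lemma 1 then gives the first assertion. By Lemma 3, all the sets $\hat E(\pi)$ lie w.h.p. in a fixed closed ball. The pairs $(\pi,h)$ with $h$ in this ball and at distance at least $\eta$ from $\mathcal G$ form a compact set on which $I_\pi(h)>1$. A second finite cover and Lemma 3 give the second assertion. ∎

**Lemma 5.** *On an extension of the probability space, for $i\in A_f$,*
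$$\frac{\hat x_i-x_i}\delta=\frac{\mathcal J_f(\pi_i)^{-1/2}\zeta_i}{\sqrt{2\log N}}+\mathrm{ngl},\tag{5.4}$$
*where, given $\mathcal F_f$, the $\zeta_i$ with $i\in A_f$ are independent standard normal vectors in $H$. In particular, for all $i\in[N]$, the vector $(\hat x_i-x_i)/\delta$ is within a negligible distance of $\hat E(\tilde\pi_i)$.*

*Proof.* Apply the Gaussian coupling conditionally on $\mathcal F_f$, independently for each $(i,\alpha)$, with $x=C\log N$. Include the noise added in Step 3. A union bound gives, w.h.p. and for all $f,i,\alpha$,
$$Z_{i\alpha}=a_\alpha'\pi_i+\sqrt{\nu_\alpha(\pi_i)/n}\ \zeta_{i\alpha}+O(\delta^2),\qquad|\zeta_{i\alpha}|\le C\sqrt{\log N}.$$
Within a fold, the $\zeta_{i\alpha}$ are conditionally independent standard normals. Since $Qx_i=\pi_i$, Lemma 3 gives $\hat a_\alpha'x_i=a_\alpha'\pi_i+\delta\,\mathrm{ngl}$.

Let $\mathsf P_H$ be the orthogonal projection onto $H$. The normal equations read
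$$\hat x_i-x_i=\hat{\mathcal J}_f(\tilde\pi_i)^{-1}\sum_\alpha\frac{\mathsf P_H\hat a_\alpha\,(Z_{i\alpha}-\hat a_\alpha'x_i)}{\hat\nu_\alpha(\tilde\pi_i)} .$$
The residuals are $O(\delta)$, and all other factors are tame. By Lemmas 2–4, we may replace the coefficients $\hat a_\alpha$, $\hat\nu_\alpha(\tilde\pi_i)$, $\hat{\mathcal J}_f(\tilde\pi_i)$ by $a_\alpha$, $\nu_\alpha(\pi_i)$, $\mathcal J_f(\pi_i)$ at a cost of $\delta\,\mathrm{ngl}$. This gives (5.4) with
$$\zeta_i=\mathcal J_f(\pi_i)^{-1/2}\sum_\alpha\frac{\mathsf P_Ha_\alpha\,\zeta_{i\alpha}}{\sqrt{\nu_\alpha(\pi_i)}}.$$

Gaussian concentration gives $\max_i\|\zeta_i\|\le\sqrt{2\log N}+\sqrt K+1$ w.h.p. Since $\hat{\mathcal J}_f(\tilde\pi_i)=\mathcal J_f(\pi_i)+\mathrm{ngl}$, the last claim follows for all non-anchors. For anchors, $\hat x_i=x_i$. ∎

**Lemma 6.** *W.h.p., $u_k:=(\hat v_k-v_k)/\delta$ belongs to $\hat D_k$ for every $k$.*

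*Proof.* *Localization.* Lemmas 4 and 5 give $\max_i\|\hat x_i-x_i\|\le C\delta$. Since $V=I+\mathrm{ngl}$, we have $v_k(k)-x_i(k)\ge(1-\pi_i(k))/2$. Comparing $i_k$ with a pure subject gives $\|\hat x_{i_k}-v_k\|\le C\delta$. Hence $\mathcal W_k$ contains every pure subject of class $k$, and $\|\hat x_i-v_k\|\le2q\delta$ on $\mathcal W_k$.

Call $j$ *near* if $\|x_j-v_k\|\le3q\delta$. All members of $\mathcal W_k$ are near. For near $j$ and $r\ne k$, the identity $x_j-v_k=V(\pi_j-e_k)$ gives
$$(x_j-v_k)(r)=\pi_j(r)+\delta\,\mathrm{ngl}\ge-\delta/q .\tag{5.5}$$

Fix $f$ and condition on $\mathcal F_f$. Put
$$T(x)=\mathcal J_f(e_k)^{1/2}(x-v_k)/\delta,\qquad\mu_j=T(x_j),\qquad y_j=\mu_j+\zeta_j/\sqrt{2\log N}.$$
For near $j\in A_f$ we have $\mathcal J_f(\pi_j)=\mathcal J_f(e_k)+\mathrm{ngl}$, so (5.4) gives $T(\hat x_j)=y_j+\mathrm{ngl}$. Unless stated otherwise, sums below run over near $j\in A_f$.

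*A fixed query point.* For $y\in H$, let $w_j=N^{-q\|y_j-y\|^2}$ and $t_j=y+(1+q)(y_j-y)$. Completing the square gives
$$\mathbb Ew_j\le N^{-\frac q{1+q}\|\mu_j-y\|^2}.$$
It also shows that, under the law with density $w_j/\mathbb Ew_j$, the vector $t_j$ is normal with mean $\mu_j$ and covariance $(1+q)I/(2\log N)$.

Call $j$ *bad* if $\|t_j-\mu_j\|>1/q$ or $\|\mu_j-y\|>1+1/q$. Put $\gamma=1/(4q^3)$ and $\bar w=\sum\mathbb Ew_j$. A standard normal vector satisfies $\mathbb P(\|\zeta\|^2>x)\le Ce^{-x/4}$. So the first kind of bad index has expected total weight at most $C\bar wN^{-\gamma}$. The second kind has expected total weight at most $N\cdot N^{-1-1/q}\le N^{-\gamma}$.

By Markov's inequality, $\sum_{\rm bad}w_j\le(1+\bar w)N^{-3\gamma/4}$ except with probability $CN^{-\gamma/4}$. If $\bar w>N^{\gamma/4}$, Chebyshev's inequality gives $\sum w_j\ge\bar w/2$ except with probability $4N^{-\gamma/4}$. Whatever the value of $\bar w$, it follows that
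$$\sum_{\rm bad}w_j\le2N^{-\gamma/2}\Big(1+\sum w_j\Big)\tag{5.6}$$
except with probability $CN^{-\gamma/4}\le\exp(-\omega^{1-o(1)})$. An $\omega^{-1}$-net of the ball of radius $\omega$ needs at most $(3\omega^2)^K$ points. So w.h.p. (5.6) holds on such a net for all $f$ and $k$.

*The actual weights.* Let $i\in\mathcal W_k\cap A_f$. The norm of $T(\hat x_i)$ is tame, so some net point $y$ lies within $\omega^{-1}$ of it. For near $j$, all distances involved are tame, and the exponents of $N$ in $\hat w_{ij}$ and $w_j$ differ negligibly. Hence $N^{-\gamma/8}\le\hat w_{ij}/w_j\le N^{\gamma/8}$. Since $\hat w_{ii}=1$, (5.6) yields
$$\sum_{\rm bad}\hat w_{ij}\le4N^{-\gamma/4}\sum\hat w_{ij}.$$
If $j\in A_f$ is not near, then $r_j=\|T(\hat x_j)-T(\hat x_i)\|\ge cq\ge2$, and $\hat w_{ij}(1+r_j)\le(1+r_j)N^{-r_j^2}\le3N^{-4}$.

Therefore $T(z_i)$ differs negligibly from a convex combination of the $t_j$ over near indices that are not bad. Let $\bar\mu$ be the same combination of the $\mu_j$. Then
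$$\|T(z_i)-\bar\mu\|\le2/q,\qquad\|\bar\mu-T(\hat x_i)\|\le1+2/q .\tag{5.7}$$

*Conclusion.* By (5.5), (5.7) and $\mathcal J_f\succeq cI$, we have $(z_i-v_k)(r)\ge-C\delta/q$ for $r\ne k$. For anchors in $\mathcal W_k$ this follows from (5.5) alone. Thus $u_k(r)\ge-C/q$.

Now fix one pure subject $i$ of class $k$. Since this is a single fixed index, (5.4) shows that $T(\hat x_i)$ is negligible. By (5.7) and Lemma 3, $(z_i-v_k)/\delta$ is within $C/q$ of some $w\in\hat E(e_k)$. If $i$ is an anchor, this holds with $w=0$. Hence $u_k(r)\le w(r)+C/q$ for all $r\ne k$. Since $C/q\le q^{-1/2}$ eventually, $u_k\in\hat D_k$. ∎

We now finish the proof of Theorem 1. We have $x_i=\hat V\pi_i-\delta\sum_k\pi_i(k)u_k$, and the $u_k$ are bounded. Thus $\hat V=I+\mathrm{ngl}$, and
$$\frac{\pi_i-\hat V^{-1}\hat x_i}\delta=-\frac{\hat x_i-x_i}\delta+\sum_k\tilde\pi_i(k)u_k+\mathrm{ngl}.$$
By Lemmas 5 and 6 and the symmetry of $\hat E$, this vector is within a negligible distance of $\hat{\mathcal A}_i$.

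If $\mathbf 1'x=1$ and $\pi\in\Delta$, then $\|\mathrm{nor}(x)-\pi\|_1\le\|x-\pi\|_1$. Indeed, removing the negative part lowers the distance by the mass of that part, and rescaling raises it by at most the same amount. Hence
$$\mathrm{Err}(\hat\Pi)\le\delta\big(\max_i\mathrm{rad}\,\hat{\mathcal A}_i+\mathrm{ngl}\big).\tag{5.8}$$

For $\tau>0$, let $E^\tau(\pi)=\{h\in H:\mathrm{dist}((\pi,h),\mathcal G)\le\tau\}$. Define $D_k^\tau$ like $\hat D_k$, with $E^\tau$ and $\tau$ in place of $\hat E$ and $q^{-1/2}$. Put $\mathcal A^\tau(\pi)=E^\tau(\pi)+\sum_k\pi(k)D_k^\tau$. By Lemma 4, w.h.p. $\hat{\mathcal A}_i\subset\mathcal A^\tau(\tilde\pi_i)$ for all $i$.

Suppose that $\tau_j\to0$ and $\pi^{(j)}\to\pi$. Since $\mathcal G$ is compact, the sets $\mathcal A^{\tau_j}(\pi^{(j)})$ are uniformly bounded, and every limit point of their elements lies in $\mathcal A(\pi)$. Consequently
$$\limsup_{\tau\to0}\ \sup_\pi\mathrm{rad}\,\mathcal A^\tau(\pi)\le\kappa.$$
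Together with (5.8), this proves Theorem 1. ∎

### 5.3 Proof of Theorem 2

We may assume that $0<\kappa'<\kappa$.

*Reduction to interior item parameters.* For small $\eta>0$, let $G_\eta$ be the law of $(1-2\eta)b+\eta\mathbf 1$ with $b\sim G$. Replacing $G$ by $G_\eta$ does not increase $I_\pi(h)$ for any $h\in H$:

* If $\lambda=\infty$, concavity gives $\psi((1-2\eta)p+\eta)\ge(1-2\eta)\psi(p)$, while the numerator in (2.1) is multiplied by $(1-2\eta)^2$.
* If $0<\lambda<\infty$, the new Poisson process is a thinning of the old one plus an independent process. Apply Jensen's inequality to $a^2/p$ in (2.3).
* If $\lambda=0$ and $h'm=0$, the new moments satisfy $h'm_\eta=0$, $\ h'\Gamma_\eta x=(1-2\eta)^2h'\Gamma x$, and $\pi'\Gamma_\eta x\ge(1-2\eta)^2\pi'\Gamma x$.

So $\kappa$ does not decrease. It suffices to prove the theorem for each $G_\eta$ and then let $\eta\to0$ slowly with $N$. From now on, $G$ is supported in $[\eta,1-\eta]^K$.

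Draw the $b_t$ independently from $G$. A subject at *position* $x$ gives $\mathrm{Binomial}(M,\rho x'b_t/M)$ responses. All positions will satisfy $\mathbf 1'x=1$ and lie within $O(\delta)$ of $\Delta$, so $x'b_t\in[\eta/2,1-\eta/2]$ for large $N$. Formula (5.1) remains valid for such positions.

**Lemma 7.** *Suppose that the empirical distribution of the positions tends to $F$. Let a set $A$ of $N^{1-o(1)}$ subjects share a position $x_A\to x\in\Delta$, and let $I_x(h)<1$. Moving one uniformly chosen member of $A$ by $\delta h$ changes the law of the responses by $o(1)$ in total variation.*

*Proof.* If $\lambda=\infty$, add the $b_t$ to the observations. This can only increase the distance. In all cases the columns are independent and identically distributed. Let $1+g_i$ be the likelihood ratio of one column when subject $i$ is moved, and let $R_i$ be that subject's response in the column. Expectations refer to the unmoved law.

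The binomial likelihood gives
$$|g_i|\le C\delta(R_i+\rho)\tag{5.9}$$
when $b$ is observed. When $b$ is hidden, $g_i$ is a posterior average of the former ratios minus one, so (5.9) still holds. We claim that, for $i\ne j$ in $A$,
$$d\,\mathbb Eg_i^2=2(I_x(h)+o(1))\log N,\qquad d\,\mathbb Eg_ig_j\to0 .\tag{5.10}$$

Let $\lambda=\infty$. Then $g_i$ and $g_j$ are independent and centered given $b$. With $p=\rho x_A'b/M$,
$$\mathbb E[g_i^2\mid b]=\Big(1+\frac{(\rho\delta h'b/M)^2}{p(1-p)}\Big)^M-1 .$$
Since $\rho d\delta^2\sim2\log N$, (5.10) follows.

Let $\lambda<\infty$. Then $d\rho^2\delta^2=2(1+\rho N)(\log N)/N\to0$. By (5.9), $|\mathbb Eg_ig_j|\le C\rho^2\delta^2$, and the outcomes with $R_i\ne1$ contribute $O(\rho^2\delta^2)$ to $\mathbb Eg_i^2$.

Let $b_N^*$ be the posterior mean of $b$ given the other subjects' responses. Given those responses, $R_i=1$ has probability $\rho x_A'b_N^*(1+O(\rho))$. On that outcome,
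$$g_i=\delta\Big\{\frac{h'b_N^*}{x_A'b_N^*}+O(\rho)\Big\}.\tag{5.11}$$
Therefore
$$d\,\mathbb Eg_i^2=2\log N\cdot\frac{1+\rho N}{\rho N}\,\mathbb E\frac{(h'b_N^*)^2}{x_A'b_N^*}+o(1).$$

Split the last expectation according to the size $s$ of the multiset $\xi$ formed by the other subjects. For fixed $s$, Bayes' formula gives, uniformly in $\xi$,
$$b_N^*=\frac{\beta(\xi)}{\int e^{-\lambda\bar x'b}\prod_{y\in\xi}y'b\,dG}+o(1).$$
Hence (5.1) produces the $s$-th term of (2.2). The only term needing separate treatment is $s=0$ when $\lambda=0$. There $h'm=0$, because $I_x(h)<\infty$. So $h'b_N^*=O(\rho N)$, and this term tends to zero. Finally, $\mathbb P(|\xi|>s_0)\le(\rho N)^{s_0+1}/(s_0+1)!$, so the terms with $s>s_0$ contribute at most $C(\rho N)^{s_0}/(s_0+1)!$. Letting $s_0\to\infty$ proves (5.10).

Let $\Lambda_i$ be the likelihood ratio of all $d$ columns, and fix $\gamma\in(I_x(h),1)$. Under the law with $i$ moved, (5.9) and (5.10) show that $\log\Lambda_i$ has mean $(I_x(h)+o(1))\log N$ and variance $O(\log N)$. Hence $\bar\Lambda_i=\Lambda_i\mathbb 1\{\Lambda_i\le N^\gamma\}$ satisfies $\mathbb E\bar\Lambda_i\to1$. Moreover,
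$$\mathbb E\Big(\frac1{|A|}\sum_{i\in A}\bar\Lambda_i\Big)^2\le\frac{N^\gamma}{|A|}+(1+\mathbb Eg_ig_j)^d\le1+o(1).$$
So the average of the $\bar\Lambda_i$ tends to $1$ in $L^2$. The average of the $\Lambda_i$ then tends to $1$ in $L^1$. ∎

*Choice of $K$ displacements.* The denominators in (2.1) and (2.2) are nonnegative and concave in $\pi$. Hence $\mathcal A((1-s)\pi+s\mathbf 1/K)\supset(1-s)\mathcal A(\pi)$ for $0<s<1$. We can therefore choose an interior $\pi$, a number $\vartheta<1$ and $\kappa''>\kappa'$ with $\mathrm{rad}(\vartheta\mathcal A(\pi))>\kappa''$.

Apply Helly's theorem to closed $\ell_1$ balls in the $(K-1)$-dimensional space $H$. It gives points $z^1,\dots,z^K\in\vartheta\mathcal A(\pi)$ such that no point of $H$ is within $\kappa''$ of all of them. For $a\in[K]$, write
$$z^a=h^a+\sum_k\pi(k)u_k^a,\qquad0\le u_k^a(r)\le w_k^a(r)\quad(r\ne k),$$
where $I_\pi(h^a)<1$ and $I_{e_k}(w_k^a)<1$.

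*The hypotheses.* Reserve disjoint blocks $\mathcal B_0$ and $\mathcal B_k^a$, for $k,a\in[K]$, each with $\lfloor N/\log N\rfloor$ subjects. The reference law $\mathbb P_0$ assigns positions as follows.

* Members of $\mathcal B_k^a$ are at $e_k+\delta(w_k^a-u_k^a)$.
* Each member of $\mathcal B_0$ receives an independent uniform mark $a\in[K]$ and is at $\pi+\delta h^a$.
* The remaining subjects are at fixed points of $\Delta$ whose empirical distribution tends to $F$.

For large $N$, all these positions lie in $\Delta$. The law $\mathbb P_a$ is obtained by moving, for each $k$, one uniformly chosen member of $\mathcal B_k^a$ to $e_k-\delta u_k^a$. This is a move by $-\delta w_k^a$.

Each $\mathbb P_a$ is a mixture of multi-layer GoM models. To see this, let $U_a=(u_1^a,\dots,u_K^a)$. It has nonnegative off-diagonal entries and zero column sums. Therefore
$$(I-\delta U_a)^{-1}=\int_0^\infty e^{-s}e^{s\delta U_a}\,ds$$
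maps $\Delta$ into $\Delta$. Give a subject at $x$ the membership $(I-\delta U_a)^{-1}x$. Give column $t$ the parameter $(I-\delta U_a)'b_t$, which lies in $[0,1]^K$ for large $N$. The response laws are unchanged, and the $K$ moved subjects are pure. A member of $\mathcal B_0$ with mark $a$ has membership $\pi+\delta z^a+O(\delta^2)$.

Under every hypothesis, members of $\mathcal B_k^1$ have membership $e_k+O(\delta)$. Relabel the columns of $\hat\Pi$ to match this pattern as closely as possible. For large $N$, under $\mathbb P_a$, the event $\mathrm{Err}(\hat\Pi)\le\kappa'\delta$ then implies
$$\mathcal E_a=\big\{\|\hat\pi_i-\pi-\delta z^a\|_1\le\kappa''\delta\ \text{ for all }i\in\mathcal B_0\text{ with mark }a\big\}.$$

*The estimator cannot succeed under all hypotheses.* Define $\mathbb Q_a$ from $\mathbb P_0$ by choosing $i^*\in\mathcal B_0$ uniformly, setting its mark to $a$, and placing it at $\pi$. The joint law of $i^*$ and the responses is the same for every $a$. On $\mathcal E_a$, the vector $(\hat\pi_{i^*}-\pi)/\delta$ is within $\kappa''$ of $z^a$. This cannot hold for all $a$ at once, so
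$$\sum_{a=1}^K\mathbb Q_a(\mathcal E_a^c)\ge1 .\tag{5.12}$$

Now compare the joint laws of the marks and the responses. Lemma 7 holds along every admissible sequence of positions, so it may be applied uniformly after conditioning. Under $\mathbb Q_a$, the marks have density $KN_a/|\mathcal B_0|$ relative to $\mathbb P_0$, where $N_a$ counts the marks equal to $a$. This density tends to $1$ in $L^1$. Given the marks, $i^*$ is uniform among the subjects marked $a$, and it is moved by $-\delta h^a$. Hence Lemma 7 gives $\mathrm{TV}(\mathbb Q_a,\mathbb P_0)\to0$. Applying the lemma $K$ times, once for each vertex, gives $\mathrm{TV}(\mathbb P_a,\mathbb P_0)\to0$.

By (5.12),
$$\max_a\mathbb P_a\big(\mathrm{Err}(\hat\Pi)>\kappa'\delta\big)\ge1/K-o(1).$$
Since $d\to\infty$ and the blocks contain $o(N)$ subjects, the empirical distributions of the parameters converge in probability to $F$ and $G$. We can therefore select deterministic parameters of type $(F,G)$ with error probability at least $1/K-o(1)$. They satisfy Assumption 2 and Condition 1, because $\Gamma$ and $\Omega$ are positive definite. ∎

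### 5.4 Proof of Proposition 1

Draw the $b_t$ independently and uniformly from $[1/4,3/4]^K$. Since $d\to\infty$, Assumption 2 holds w.h.p. Make half of the subjects pure, divided evenly among the classes, and put the others at $\mathbf 1/K$. Hypothesis $i$ moves the $i$-th mixed subject by $\theta h$, where $h=e_1-e_2$ and $\theta$ is a small constant.

Bounds (5.9) and (5.11) hold with $\theta$ in place of $\delta$. The first gives $\mathbb Eg_i^2\le C\theta^2\rho$. Suppose now that $\rho N\le1$. Since $h'm=0$, (5.11) gives $|g_i|\le C\theta\rho N$ when $R_i=1$ is the only nonzero response in the column. The other outcomes with $R_i\ge1$ have probability $O(\rho^2N)$. So in this case $\mathbb Eg_i^2\le C\theta^2\rho^2N$.

In both cases, the Kullback–Leibler divergence of each hypothesis from the unmoved law is at most $d\,\mathbb Eg_i^2\le C\theta^2n$. For small $\theta$, this is at most $\frac14\log N$. By Fano's inequality, every rule misidentifies the moved subject with average probability at least $3/4-o(1)$. But if $\mathrm{Err}(\hat\Pi)<\theta$, the moved subject is the only mixed subject with $\|\hat\pi_i-\mathbf 1/K\|_1>\theta$. Selecting deterministic parameters as before completes the proof. ∎
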